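# Online List Learnability Is Private List Learnability with Boundedly Many Volunteers

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Moran, Schefler and Tsubari showed that an online $k$-list learnable class need not be $k$-list learnable under differential privacy. Their example, the class of monotone functions, becomes easy once a single person with a middle label agrees to make her example public. We show that a bounded number of such disclosures closes the gap for every class.

We consider a private learner that may also recruit *volunteers*: it publishes a criterion and receives one public example, drawn from the population conditioned on that criterion. We prove that, over any label space, a class is online $k$-list learnable if and only if it is privately $k$-list learnable with a number of volunteers independent of the target error $\alpha$. Every other PAC $k$-list learnable class needs $\Theta(\log(1/\alpha))$ volunteers, however much private data is available. The lower bound is $(1-o(1))\ln(1/\alpha)$, and it is optimal up to and including the second-order term.

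For $k\ge2$, the number of volunteers defines a strict hierarchy between private and online learning: monotone functions with $\ell$ labels need exactly $\lfloor(\ell-2)/(k-1)\rfloor$. Both lower bounds follow from an exchangeability lemma for interactive private algorithms.

## 1 Introduction

Differential privacy (DP) [DMNS06] protects everyone in a training set, and some simple learning tasks are impossible under it. In practice a few people are willing to waive this protection. The number of waivers a task requires is one measure of how far it is from being privately solvable.

**Private and online list learning.** A $k$-list learner predicts $k$ labels for each instance, and errs when the true label is not among them. For $k=1$ and finitely many labels, private learnability and online learnability coincide [ALMM19, BLM20, JKT20]. Hanneke, Moran, Schefler and Tsubari [HMST25] showed that this fails for $k\ge2$. They proved that private $k$-list learning requires finite $k$-Littlestone dimension, which characterizes online $k$-list learning [MSTY23], and also finite $k$-monotone dimension. Moran, Shlimovich and Yan [MSY26] then showed that the two conditions together are still insufficient.

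**One example is enough.** The separating class of [HMST25] is only barely hard. Take monotone functions $\mathbb N\to\{0,1,2\}$ and lists of size two, and suppose that one person with label $1$ discloses her instance $x$. Then predicting $\{0,1\}$ to the left of $x$ and $\{1,2\}$ elsewhere makes no errors. Ordinary public data does not capture this, because the label $1$ may be rare. The learner must be able to ask for the kind of example it needs.

> *Does every online list learnable class become privately learnable once a bounded number of people, recruited by public criteria, disclose their examples? Does any other class?*

**Our contribution.** The answers are yes and no, respectively.

I. *Online list learnability $\iff$ private list learnability with boundedly many volunteers.* If the $k$-Littlestone dimension is finite, it bounds the number of volunteers. If it is infinite, error $\alpha$ requires $(1-o(1))\ln(1/\alpha)$ volunteers, and $O(\log(1/\alpha))$ suffice whenever the class is PAC $k$-list learnable.

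II. *Every additional volunteer helps.* For all $k\ge2$ and $q\ge1$, some class of monotone functions can be learned with $q$ volunteers and not with $q-1$.

The algorithms behind these statements adapt standard ideas. The main work is in the lower bounds, where the learner may consult an arbitrarily large private sample before choosing each criterion.

**Organization.** Section 2 outlines the lower bounds, and Section 3 fixes definitions. Section 4 proves the exchangeability lemma, which Sections 5 and 6 apply to trees and to monotone functions. Appendix A contains the algorithms and the derivation of the corollaries.

### 1.1 Main Results

**Definition (Learning with volunteers).** Let $\mathcal D$ be a distribution over $\mathcal X\times\mathcal Y$. A learner with $m$ private examples and $t$ rounds of $n$ volunteers receives $S\sim\mathcal D^m$. In each round it publishes $n$ sets $R\subseteq\mathcal X\times\mathcal Y$, called *criteria*. For each criterion it receives an independent example from $\mathcal D(\cdot\mid R)$, or $\bot$ if $\mathcal D(R)=0$. Finally it publishes a $k$-list hypothesis.

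The learner is *$(\epsilon,\delta)$-private* if, for every strategy of answering the criteria, the entire transcript is an $(\epsilon,\delta)$-DP function of $S$. A learner *with $q$ volunteers* is one with $t=q$ and $n=1$.

**Remark.** Privacy has to cover the criteria. Otherwise the learner could expose any member of $S$ by using that member's example as a singleton criterion.

Write $\mathrm{LD}_k$ and $\mathrm{MD}_k$ for the $k$-Littlestone and $k$-monotone dimensions (see Section 3). For independent uniform $U_1,U_2,\ldots\in[0,1]$, let
$$\psi_t(x)=\Pr[U_1\cdots U_t<x].$$
For $0<x\le1$, this is the probability that a Poisson variable of mean $\ln(1/x)$ is less than $t$.

**Theorem 1.** *Fix $k,n\ge1$, $t\ge0$, $\epsilon>0$ and $\alpha,\kappa\in(0,1)$. Let $\mathrm{LD}_k(\mathcal C)\ge d$, and let $\mathcal A$ be an $(\alpha,\beta)$-accurate, $(\epsilon,\delta)$-private $k$-list learner for $\mathcal C$ with $m\ge1$ private examples and $t$ rounds of $n$ volunteers. If*
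$$\beta+5m\delta+\psi_t\big(5(k+1)\,\alpha\, n^t\big)\le1-\kappa,$$
*then $m=\Omega(\log^\star d)$. The implied constant depends only on the fixed parameters.*

Two earlier lower bounds correspond to $t=0$ and $t=1$.

- For $t=0$ we obtain the $k$-Littlestone bound of [HMST25], now for any fixed $\epsilon$, with $\alpha=\frac1{5(k+1)}$, $\beta=\frac12$ and $\delta=\frac1{20m}$.
- For $d=\infty$ and fixed $t\ge1$ we obtain $n=\Omega(\alpha^{-1/t})$. At $t=1$ this extends the $\Omega(1/\alpha)$ bound of [ABM19] on public data to lists and to targeted examples.

The second lower bound applies even when the $k$-Littlestone dimension is finite. Up to constants, its case $q=0$, $\ell=k+1$ is the $k$-monotone bound of [HMST25].

**Theorem 2.** *Fix $k\ge1$, $q\ge0$, $\epsilon>0$ and $\ell$ with $\ell-1>(q+1)(k-1)$. There is $c=c(q,\ell)>0$ such that the following holds. If $\mathrm{MD}_{\ell-1}(\mathcal C)\ge d$, then every $(c,c)$-accurate, $(\epsilon,c/m)$-private $k$-list learner for $\mathcal C$ with $m\ge1$ private examples and $q$ volunteers has $m=\Omega(\log^\star d)$.*

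Both theorems are matched on classes studied in [HMST25]. Let $\mathrm{Mon}_\ell$ be the class of nondecreasing functions $\mathbb N\to\{0,\ldots,\ell-1\}$. The *branch class* $\mathcal B_k$ is defined on finite words over $\{0,\ldots,k\}$. It has a concept $c_\sigma$ for each infinite word $\sigma$, which labels each prefix of $\sigma$ by the next letter and every other word by $0$.

**Theorem 3.** *For all $\alpha,\beta\in(0,1)$ and $\epsilon>0$, there is an $(\alpha,\beta)$-accurate, $(\epsilon,0)$-private $k$-list learner in each of the following cases.*

1. *For any $\mathcal C$ with $\mathrm{LD}_k(\mathcal C)<\infty$, with $\mathrm{LD}_k(\mathcal C)$ volunteers.*
2. *For any PAC $k$-list learnable $\mathcal C$, with $O_{\mathcal C,k}(\log\frac2{\alpha\beta})$ volunteers.*
3. *For $\mathcal B_k$, with $q$ volunteers whenever $\psi_q(\alpha)\ge1-\beta$, and also with $t\ge 1$ rounds of $\lceil(\alpha\beta)^{-1/t}\rceil$ volunteers.*
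4. *For $\mathrm{Mon}_\ell$, where $\ell>k\ge2$, with $\lfloor\frac{\ell-2}{k-1}\rfloor$ volunteers.*

To combine these results, fix any $\epsilon>0$ and any function $\delta(m)=o(1/m)$, possibly zero. Let $Q(\alpha,\beta)$ be the least $q$ such that, for all large $m$, the class $\mathcal C$ has an $(\alpha,\beta)$-accurate, $(\epsilon,\delta(m))$-private $k$-list learner with $m$ private examples and $q$ volunteers. Define the *volunteer number*
$$\mathrm{Vol}_k(\mathcal C)=\sup_{\alpha,\beta}Q(\alpha,\beta).$$
Private $k$-list learnability is the statement $\mathrm{Vol}_k(\mathcal C)=0$.

> **Corollary A (Trichotomy).** Let $k\ge1$, let $\mathcal Y$ be arbitrary, and fix $\beta\in(0,1)$. Let $\zeta_\beta$ be the number that a standard Gaussian exceeds with probability $\beta$.
>
> 1. If $\mathcal C$ is online $k$-list learnable, then $Q(\alpha,\beta)\le\mathrm{LD}_k(\mathcal C)$ for all $\alpha$.
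> 2. If $\mathcal C$ is PAC but not online $k$-list learnable, then $Q(\alpha,\beta)=\Theta(\log(1/\alpha))$ as $\alpha\to0$. Moreover,
> $$Q(\alpha,\beta)\ge\ln(1/\alpha)+(\zeta_\beta+o(1))\sqrt{\ln(1/\alpha)},$$
> with equality for $\mathcal B_k$.
> 3. If $\mathcal C$ is not PAC $k$-list learnable, then $Q(\alpha,\beta)=\infty$ for all small $\alpha$.
>
> In particular, $\mathcal C$ is online $k$-list learnable if and only if $\mathrm{Vol}_k(\mathcal C)<\infty$.

> **Corollary B (Hierarchy).** For $\ell>k\ge2$, $\ \mathrm{Vol}_k(\mathrm{Mon}_\ell)=\lfloor(\ell-2)/(k-1)\rfloor$.

For $k=1$, finitely many labels and, say, $\delta(m)=m^{-2}$, the results of [BLM20, JKT20] imply that every finite volunteer number is zero. The classical equivalence is thus the collapse of a hierarchy that is strict for lists.

> **Open question.** Which combinatorial parameter of $\mathcal C$ determines the coefficient of $\ln(1/\alpha)$ in Corollary A(2), up to factors depending only on $k$?

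### 1.2 Related Work

**Private versus online learning.** Private lower bounds through the interior point problem originate in [BNSV15], and through Ramsey's theorem in [Bun16, ALMM19]. They were extended to trees in [FHMST24] and to lists in [HMST25]. We take from these works the use of a homogeneous set and of a random branch. Besides its list counterexample, [MSY26] gives a class with infinitely many labels and Littlestone dimension two that is not privately learnable. Corollary A restores an equivalence in that setting as well.

**Public data.** Semi-private learning [BNS13] is the case of one round in which every criterion is the whole space. Alon, Bassily and Moran [ABM19] proved that binary classes of infinite Littlestone dimension then need $\Omega(1/\alpha)$ public examples. This is the closest predecessor of Theorem 1. Privacy of a transcript that contains the learner's queries was considered for active learning in [BNS15].

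**Conditional samples.** The oracle that supplies the volunteers is the conditional sampling oracle of distribution testing [CFGM13, CRS15]. When the criterion is the error set of a hypothesis, it returns a random counterexample [AD17, BLMMN26]. Interaction is known to reduce the dependence on $1/\alpha$ to a logarithmic or polylogarithmic one [BBFM12, GU21]. Theorem 3(1) is Littlestone's passage from mistake bounds to equivalence queries [Lit88]. Theorem 3(2) is boosting in the style of [BBFM12], with a vote over lists as in [CP23].

## 2 Technical Highlights

Neither standard reduction applies in the presence of volunteers. The interior point problem is no longer hard, since a volunteer is itself an interior point. The reduction of [ABM19] hides a hard instance in a region of mass about $\alpha$ that the public sample misses, but a criterion can ask for that region.

We place the distribution uniformly on $s\gg m$ ordered points. The volunteers seen so far cut these points into intervals, and the learner can aim its next criterion at any one interval. We show that it cannot aim within an interval. Controlling the probability that each single point meets the criterion is not enough for this, because conditional sampling depends on the joint law of these events.

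**Step 1: Removing $\delta$.** We halt the learner when its transcript becomes much more likely under the true sample than under a sample with one point erased. This costs probability $O(m\delta)$ in total, regardless of the number of rounds.

**Step 2: From order invariance to exchangeability.** Move two adjacent points to positions $u$ and $v$, and let $F(u,v)$ be the probability of a given outcome. After Step 1, $F(u,v)=\langle f_u,g_v\rangle$ for vectors whose norms are bounded independently of the domain size. By Ramsey's theorem, we may assume that $F(u,v)$ essentially depends only on whether $u<v$. Bounded inner products cannot encode a long linear order, so $F(u,v)\approx F(v,u)$. This step is a relative of Ryll-Nardzewski's theorem that spreadable sequences are exchangeable [RN57].

**Step 3: Finding a large interval.** On a random branch of a $k$-Littlestone tree, each volunteer at best multiplies the mass below the deepest volunteer by a uniform random factor. After $q$ volunteers a mass of about $e^{-q}$ remains, and there the learner is guessing. For monotone functions, too few volunteers leave an interval that contains $k+1$ labels, each with substantial mass.

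## 3 Preliminaries

### 3.1 List Learning

A *$k$-list hypothesis* $h$ assigns to each $x\in\mathcal X$ a set of at most $k$ labels. It *misses* $(x,y)$ if $y\notin h(x)$, and $\mathrm{loss}_{\mathcal D}(h)$ is the $\mathcal D$-probability of a miss. To avoid questions of measurability, data distributions are countably supported.

A distribution is *realizable* if it is supported on the graph of some $c\in\mathcal C$. A learner is *$(\alpha,\beta)$-accurate* if $\Pr[\mathrm{loss}_{\mathcal D}(h)\ge\alpha]\le\beta$ for every realizable $\mathcal D$. A class is *PAC $k$-list learnable* if it has such a learner for all $\alpha,\beta$, without volunteers or privacy.

Consider a complete $(k+1)$-ary tree in which each internal vertex carries an instance and its outgoing edges carry distinct labels. The class $\mathcal C$ *shatters* the tree if each root-to-leaf path agrees with some concept. The supremum of the depths of shattered trees is $\mathrm{LD}_k(\mathcal C)$. By [MSTY23], $\mathcal C$ is online $k$-list learnable if and only if $\mathrm{LD}_k(\mathcal C)<\infty$. In that case some deterministic online learner makes at most $\mathrm{LD}_k(\mathcal C)$ mistakes on every realizable sequence.

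The dimension $\mathrm{MD}_k(\mathcal C)$ [HMST25] is the supremum of those $d$ for which there are points $x_1,\ldots,x_d$ and an ordered set of $k+1$ labels such that $\mathcal C$ realizes every nondecreasing labeling of $x_1,\ldots,x_d$ by these labels.

### 3.2 Differential Privacy

A randomized function of $S$ is *$(\epsilon,\delta)$-DP* if $\Pr_S[E]\le e^\epsilon\Pr_{S'}[E]+\delta$ for all events $E$ and all samples $S,S'$ that differ in one entry. The samples need not be realizable. For samples that differ in at most $g$ entries, iterating gives
$$\Pr\nolimits_S[E]\le e^{g\epsilon}\Pr\nolimits_{S'}[E]+ge^{(g-1)\epsilon}\delta.\tag{1}$$

For a private learner with volunteers, these bounds extend by averaging to randomized answering strategies, and to events that involve the strategy's coins. We assume that the learner accepts arbitrary answers. This loses no generality, since an answer outside the criterion can be treated as $\bot$.

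### 3.3 General Tools

Let $\mathrm{twr}_1(x)=x$ and $\mathrm{twr}_{i+1}(x)=2^{\mathrm{twr}_i(x)}$. Let $\log^\star x$ be the number of applications of $\log_2$ that bring $x$ to at most $1$.

**Ramsey's theorem** [ER52]. *Let $s'>s\ge2$ and $c\ge2$. If $d\ge\mathrm{twr}_s(3s'c\log_2c)$, then every $c$-coloring of the $s$-subsets of $[d]$ has a homogeneous set of size $s'$.*

**Hilbert's inequality** [Sch11]. *For real vectors $a,b$, $\ \big|\sum_{u\ne v}a_ub_v/(v-u)\big|\le\pi\|a\|_2\|b\|_2$.*

The following consequence is classical; compare [KP70].

**Lemma 4.** *Let $N\ge3$, and let $f_1,\ldots,f_N,g_1,\ldots,g_N$ be vectors in a Euclidean space with $\|f_u\|\le1$ and $\|g_v\|\le A$. Suppose that $|\langle f_u,g_v\rangle-\langle f_v,g_u\rangle-\Delta|\le\xi$ for all $u<v$. Then $|\Delta|\le\xi+\pi A/(\ln N-1)$.*

*Proof.* Hilbert's inequality in each coordinate, followed by Cauchy–Schwarz, gives
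$$\Big|\sum_{u<v}\frac{\langle f_u,g_v\rangle-\langle f_v,g_u\rangle}{v-u}\Big|\le\pi NA.$$
The claim follows because $\sum_{u<v}\frac1{v-u}\ge N(\ln N-1)$. ∎

## 4 Private Learners Are Exchangeable Between Volunteers

Fix an $(\epsilon,\delta)$-private learner with $m$ private examples and $t$ rounds of $n$ volunteers, and put $q=tn$. Accuracy plays no role in this section.

**Templates.** A *template* consists of a random variable $\sigma$ with finitely many values, a finite set $\Lambda$ of *tags*, and an example $z_\sigma(u,y)$ for each *position* $u\in[d]$ and tag $y\in\Lambda$. Let $Z$ be the finite set of all these examples, and fix $z_0\in Z$.

Let $s\ge2e^\epsilon m$, and call the elements of $[s]$ *ranks*. Given $p\in[d]^s$ and $\lambda\in\Lambda^s$, the example of rank $r$ is $z_r=z_\sigma(p_r,\lambda_r)$. Let $\mathcal D_\sigma$ be the law of $z_r$ for a uniform rank $r$.

**The real process.** Draw $\sigma$ and independent uniform ranks $a_1,\ldots,a_m$, which we call *sampled*. Run the learner on $S=(z_{a_1},\ldots,z_{a_m})$. Answer each criterion $R$ with $z_r$ for a uniform rank $r$ satisfying $z_r\in R$, or with $\bot$ if there is none. Given $\sigma$, this is a run of the learner on $\mathcal D_\sigma$.

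The learner sends $t+1$ *messages*: $t$ tuples of criteria, and then a hypothesis. We identify a criterion with its intersection with $Z$, and a hypothesis with the set of examples in $Z$ that it misses. A *prefix* is an initial part of the transcript that ends with a message.

For a prefix $\tau$, let $L_S(\tau)$ be the probability that the learner sends the messages of $\tau$ when it holds $S$ and is fed the answers of $\tau$. We use two properties.

- For fixed answers, $L_S$ is a probability distribution over message sequences.
- Against a fixed answering strategy, the probability of $\tau$ is $L_S(\tau)$ times a factor that does not depend on $S$.

For $I\subseteq[m]$, let $S^I$ be $S$ with the entries in $I$ replaced by $z_0$. A *tie* is a nonempty set of the form $\{i:a_i=r\}$. A prefix $\tau$ is *revealing* if
$$L_S(\tau)>2e^{m\epsilon}L_{S^I}(\tau)\quad\text{for some tie }I.$$

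**Tables.** The *table* of a message is a $0/1$ matrix with one row for each rank. Rows of sampled ranks are zero. For an unsampled rank $r$, the row is

- $(\mathbf 1[z_r\in R_i])_{i\le n}$, if the message consists of criteria $R_1,\ldots,R_n$;
- $(\mathbf 1[h\text{ misses }z_\sigma(p_r,y)])_{y\in\Lambda}$, if the message is the hypothesis $h$.

**The ideal process.** This differs from the real process in two ways. First, the $i$-th volunteer of a round is a uniform rank among those with a $1$ in column $i$ of the table, or $\bot$ if there is none. Thus sampled ranks never volunteer. Second, the process *halts* as soon as a message completes a revealing prefix.

**Lemma 5.** *For all $p$ and $\lambda$, the two processes can be coupled so that they coincide, and the ideal one does not halt, except with probability*
$$\rho=5m\delta+e^\epsilon mq/s.$$

Let $0\le j\le t$. A *record* is a pair $(\vec r,B)$, where $\vec r\in([s]\cup\{\bot\})^{jn}$ and $B$ is a matrix of the shape of the table of message $j+1$. Let $W_{p,\lambda}(\vec r,B)$ be the probability that, in the ideal process,

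- the volunteers of the first $j$ rounds have ranks $\vec r$,
- none of the first $j+1$ messages causes a halt, and
- message $j+1$ has table $B$.

The *cells* of $\vec r$ are the maximal intervals of ranks that avoid $\vec r$ and on which $\lambda$ is constant. Permutations of $[s]$ act on $p$, $\lambda$ and $B$ by permuting entries or rows.

Let $\Gamma$ be the total number of records, over all $j$. Fix $\theta\in(0,1)$ and put $\eta=\theta/(s|\Lambda|\Gamma)$.

**Lemma 6 (Exchangeability).** *There is $C=C(t,n,|\Lambda|,\epsilon,\theta)$ such that, if $\log^\star d\ge Cs$, some strictly increasing $p\in[d]^s$ satisfies the following for every $\lambda$ and every record $(\vec r,B)$.*

*(a) If $\varpi$ permutes each cell and fixes all other ranks, then*
$$|W_{p,\lambda}(\vec r,B)-W_{p,\lambda}(\vec r,\varpi B)|\le\eta.$$

*(b) If $\varpi$ transposes two ranks $r,r+1$ that do not occur in $\vec r$, and row $r$ of $B$ is nonzero, then*
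$$|W_{p,\lambda}(\vec r,B)-W_{p,\varpi\lambda}(\vec r,\varpi B)|\le\eta.$$

We mostly use (a) as follows. To *shuffle* a table is to permute its rows uniformly at random within each cell. Consider a $[0,1]$-valued function of the record at message $j+1$, taken to be zero if the process has halted. Shuffling the table changes its expectation by at most $\eta$ times the number of records for that $j$. These *shuffling errors* sum over $j$ to at most $\Gamma\eta\le\theta$.

### 4.1 Proof of Lemma 5

Let the ideal process copy the real one until a real volunteer has a sampled rank, and redraw that volunteer from the correct law. This is a valid coupling. It remains to bound two events in the real process.

*A sampled rank volunteers.* Fix $i$, and run the learner on $S^{\{i\}}$ against the same answering strategy. The volunteers' ranks are then independent of $a_i$, so they include $a_i$ with probability at most $q/s$. Apply privacy for each fixed $(\sigma,a)$ and average. On $S$, the probability is at most $e^\epsilon q/s+\delta$. Summing over $i$ gives $e^\epsilon mq/s+m\delta$.

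*A prefix is revealing.* We use the usual truncation of the privacy loss; compare [KS14]. Fix $\sigma$, $a$ and a tie $I$. Let $E$ be the event that some prefix satisfies $L_S(\tau)>2e^{m\epsilon}L_{S^I}(\tau)$. Summing over the minimal such prefixes gives $\Pr_S[E]\ge2e^{m\epsilon}\Pr_{S^I}[E]$. With (1), this yields
$$\Pr\nolimits_S[E]\le2|I|e^{(|I|-1)\epsilon}\delta.$$
Since $s\ge2e^\epsilon m$,
$$\mathbb E_a\sum_{\text{ties }I}|I|e^{(|I|-1)\epsilon}=m\Big(1+\frac{e^\epsilon-1}s\Big)^{m-1}\le2m.$$
So a revealing prefix occurs with probability at most $4m\delta$. ∎

### 4.2 Proof of Lemma 6

Put $\eta'=\eta/s^2$. It suffices to prove (b) with error $\eta'$. Indeed, a permutation as in (a) is a product of at most $s^2$ transpositions of adjacent ranks in a common cell, and each of these fixes $\lambda$. If both transposed rows are zero, the table is unchanged. Otherwise (b) applies to the table or to its image.

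**Choosing the positions.** Let
$$A=2e^{m\epsilon}\,2^{(q+|\Lambda|)/2},\qquad N=\lceil\exp(1+2\pi A/\eta')\rceil.$$
Color each increasing tuple $p$ by the list of numbers $\lfloor4W_{p,\lambda}(\vec r,B)/\eta'\rfloor$, over all $\lambda$ and all records.

Since $m\le s$, the quantities $A$, $\Gamma$, $|\Lambda|^s$ and $1/\eta'$ are all $2^{O(s)}$. Hence $N$ and the number of colors are $2^{2^{O(s)}}$. For a suitable $C$, Ramsey's theorem gives a homogeneous set $H$ of size $s-2+N$. Let $p$ be any increasing $s$-tuple from $H$.

Fix $\lambda,\vec r,B,r$ as in (b), and set
$$\Delta=W_{p,\lambda}(\vec r,B)-W_{p,\varpi\lambda}(\vec r,\varpi B).$$
Let $J$ consist of the $N$ elements of $H$ that remain after removing the first $r-1$ and the last $s-r-1$. For distinct $u,v\in J$, let $p(u,v)$ list the first $r-1$ elements of $H$, then $u$, then $v$, then the last $s-r-1$ elements. Define $F(u,v)=W_{p(u,v),\lambda}(\vec r,B)$.

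Renaming the ranks $r$ and $r+1$ shows that $F(v,u)=W_{p(u,v),\varpi\lambda}(\vec r,\varpi B)$. By homogeneity,
$$|F(u,v)-F(v,u)-\Delta|\le\eta'/2\qquad\text{for all }u<v\text{ in }J.\tag{2}$$

**Writing $F$ as an inner product.** Row $r$ of $B$ is nonzero, so only outcomes in which $r$ is unsampled contribute to $F$. Let $\omega$ range over triples consisting of a value of $\sigma$, a tuple $a$ that avoids $r$, and a sequence of $j+1$ messages.

Together with the answers prescribed by $\vec r$, the triple $\omega$ determines a prefix $\tau$. This prefix depends on neither $u$ nor $v$, because $\vec r$ avoids $r$ and $r+1$. The sample $S$ does not depend on $u$. With $I=\{i:a_i=r+1\}$, which may be empty, the sample $S^I$ depends on neither $u$ nor $v$. Therefore
$$\mu(\omega)=\Pr[\sigma,a]\cdot L_{S^I}(\tau)$$
is a measure of total mass at most one that is independent of $u$ and $v$.

Define $D_v(\omega)=L_S(\tau)/L_{S^I}(\tau)$ if the denominator is positive and no prefix of $\tau$, including $\tau$ itself, is revealing. Otherwise let $D_v(\omega)=0$. Then $0\le D_v\le2e^{m\epsilon}$. If $\tau$ is not revealing and the denominator vanishes, then so does the numerator, so this convention loses no mass.

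Let $X_u(\omega)$ be the list of the rows of rank $r$ in the tables of the $j+1$ messages. It does not depend on $v$, and it ranges over a set of at most $2^{q+|\Lambda|}$ values. All other rows are determined by $\omega$ and $v$.

Given the tables, consider the product of the probabilities of selecting the successive volunteers in $\vec r$, multiplied by the indicator that the last table is $B$. This number has the form $G_v(\omega,X_u(\omega))$, where $G_v$ takes values in $[0,1]$. Hence
$$F(u,v)=\sum_{\omega,x}\mu(\omega)\cdot\mathbf 1[X_u(\omega)=x]\cdot D_v(\omega)G_v(\omega,x)=\langle f_u,g_v\rangle,$$
where
$$f_u(\omega,x)=\sqrt{\mu(\omega)}\,\mathbf 1[X_u(\omega)=x],\qquad g_v(\omega,x)=\sqrt{\mu(\omega)}\,D_v(\omega)G_v(\omega,x).$$
These vectors satisfy $\|f_u\|\le1$ and $\|g_v\|\le A$. By (2) and Lemma 4,
$$|\Delta|\le\frac{\eta'}2+\frac{\pi A}{\ln N-1}\le\eta'.\qquad∎$$

## 5 Boundedly Many Volunteers Imply Finite $k$-Littlestone Dimension

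This section proves Theorem 1. Put $b=k+1$, and take a shattered $b$-ary tree of depth $d$. The template has a single tag. The variable $\sigma\in[b]^d$ is a uniformly random branch. The example at position $u$ consists of the instance at the vertex $\sigma_1\cdots\sigma_{u-1}$ and the label of its edge $\sigma_u$. Every $\mathcal D_\sigma$ is realizable.

Set $\theta=\kappa/7$, $\gamma=4b\alpha$, $w=\lceil4b/\theta\rceil$ and
$$s=\Big\lceil\max\Big\{2e^\epsilon m,\ \frac{e^\epsilon mq}\theta,\ \frac{mw}\theta,\ \frac w\gamma,\ \frac t{b\alpha}\Big\}\Big\rceil=O(m).$$
We assume $\log^\star d\ge Cs$, take $p$ from Lemma 6, and derive a contradiction.

Let $g_j$ be the number of ranks larger than all volunteers' ranks after $j$ rounds of the ideal process. Thus $g_0=s$, and $g_j$ stays constant after a halt. When $g_j>0$, these ranks form the last cell. Call the last $w$ ranks of $[s]$ *deep*.

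**Lemma 7 (The last cell shrinks slowly).** *In the ideal process, $\Pr[g_t<\gamma s]\le\psi_t(5b\alpha n^t)+\theta$.*

**Lemma 8 (Deep ranks are missed).** *In the real process, the following event has probability at most $\theta$: no deep rank is sampled or volunteers, and the hypothesis misses the examples of fewer than $w/(2b)$ deep ranks.*

**Proof of Theorem 1.** Consider the following event $E$ in the ideal process. There is no halt, $g_t\ge w$, and the final table has at least $w/(2b)$ ones in the deep rows, but its density of ones in the last cell is below $1/(4b)$.

Suppose that $g_t\ge w$ and that the density is this low. After shuffling, the number of ones in the deep rows is hypergeometric, with mean and variance at most $w/(4b)$. By Chebyshev's inequality it reaches $w/(2b)$ with probability at most $4b/w\le\theta$. Adding the shuffling error gives $\Pr[E]\le2\theta$.

Couple the two processes as in Lemma 5, and exclude the following events:

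- the coupling fails or the ideal process halts (probability at most $5m\delta+\theta$);
- a deep rank is sampled (at most $mw/s\le\theta$);
- the events of Lemmas 7 and 8, and the event $E$.

In every remaining outcome $g_t\ge\gamma s\ge w$, so no deep rank volunteers. Hence at least $w/(2b)$ deep ranks are missed. Since $E$ fails, at least a $1/(4b)$ fraction of the last cell is missed. The loss is therefore at least $\gamma/(4b)=\alpha$. Thus
$$\Pr[\mathrm{loss}_{\mathcal D_\sigma}(h)<\alpha]\le\psi_t(5b\alpha n^t)+5m\delta+6\theta<1-\beta.$$
Some fixed $\sigma$ satisfies the same bound, contradicting accuracy. So $\log^\star d<Cs=O(m)$. ∎

### 5.1 Proof of Lemma 7

For real $g$, let
$$\varphi_j(g)=\Pr\Big[g\prod_{i=j+1}^t\frac{U_i}n-(t-j)<\gamma s\Big].$$
This function is nonincreasing in $g$. Each factor $U_i/n$ is at most one, so for $g\ge0$ and an independent uniform $U$,
$$\varphi_{j+1}(g)\le\mathbb E\,\varphi_{j+1}(gU/n-1)\le\varphi_j(g).\tag{3}$$

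Fix a record at message $j+1$, where $j<t$, with $g_j=g\ge1$. Shuffle its table and draw the $n$ volunteers from it. Each volunteer is equally likely to have any rank of the last cell, so it has a given one with probability at most $1/g$.

For an integer $0\le x\le g$, we have $g_{j+1}<x$ only if some volunteer has one of the last $x$ ranks. This has probability at most $nx/g$. Hence $g_{j+1}$ stochastically dominates $\lfloor gU/n\rfloor$, and (3) gives $\mathbb E\,\varphi_{j+1}(g_{j+1})\le\varphi_j(g)$.

If $g_j=0$ or the process has halted, then $g_{j+1}=g_j$, and (3) gives the same inequality. Therefore $\mathbb E\,\varphi_{j+1}(g_{j+1})$ exceeds $\mathbb E\,\varphi_j(g_j)$ by at most the shuffling error. Summing over $j$,
$$\Pr[g_t<\gamma s]=\mathbb E\,\varphi_t(g_t)\le\varphi_0(s)+\theta=\psi_t\big(n^t(\gamma+t/s)\big)+\theta.$$
Finally, $\gamma+t/s\le5b\alpha$. ∎

### 5.2 Proof of Lemma 8

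Run a second real process, with the same $\sigma$, on the ranks $1,\ldots,s-w$ only. Couple it to the first by redrawing any deep rank that is sampled or volunteers. When there is no such rank, both processes output the same hypothesis.

Given $\sigma_1,\ldots,\sigma_{p_{s-w}}$, the output $h'$ of the second process is independent of the rest of the branch. Reveal the rest one edge at a time. At every vertex, $h'$ omits at least one of the $b$ edge labels. So each deep rank is missed with conditional probability at least $1/b$, and the number of deep misses dominates $\mathrm{Bin}(w,1/b)$. By Chebyshev's inequality, it is below $w/(2b)$ with probability at most $4b/w\le\theta$. ∎

## 6 Monotone Functions Require Many Volunteers

This section proves Theorem 2, so $t=q$ and $n=1$. Let $x_1,\ldots,x_d$ and the ordered label set $\Lambda$ witness $\mathrm{MD}_{\ell-1}(\mathcal C)\ge d$. The template is deterministic, with $z(u,y)=(x_u,y)$. Since $|\Lambda|=\ell>k$, every unsampled row of the final table is nonzero.

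Set
$$\theta=\frac1{42\ell^2},\qquad M=\Big\lceil\frac{2\ell(q+1)}\theta\Big\rceil,\qquad\gamma=M^{-(q+1)},\qquad c=\frac\gamma{50}.$$
Let $s=O(m)$ be the least multiple of $\ell M^{q+1}$ that is at least $2e^\epsilon m$, $10e^\epsilon mq/\gamma$ and $2\ell m/\theta$. Then $\rho\le\gamma/5\le\theta$.

Again assume $\log^\star d\ge Cs$, and take $p$ from Lemma 6. Let $\lambda$ be nondecreasing, with $s/\ell$ ranks of each tag. The resulting distribution is realizable.

A *boundary* is a pair $r,r+1$ with $\lambda_r\ne\lambda_{r+1}$. A rank is *$x$-close* if it is among the $x$ ranks immediately on either side of some boundary. Let $G$ be the event that the ideal process does not halt, no volunteer is $\gamma s$-close, and no $1$-close rank is sampled.

For a list $\vec r$ of all $q$ volunteers, let
$$e(\vec r,r,y)=\sum_{B:\,B(r,y)=1}W_{p,\lambda}(\vec r,B).$$
This is the probability that there is no halt, the volunteers are $\vec r$, rank $r$ is unsampled, and $y\notin h(x_{p_r})$. Its variation away from the volunteers is
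$$V=\sum_{\vec r}\ \sum_{y\in\Lambda}\ \sum_{r:\ r,\,r+1\notin\vec r}|e(\vec r,r,y)-e(\vec r,r+1,y)|.$$

**Lemma 9 (Volunteers avoid the boundaries).** $\Pr[G]\ge1-4\theta$.

**Lemma 10 (Lists change only at volunteers).** $V\le20\ell^2\theta$.

**Proof of Theorem 2.** Fix $\vec r$ with no $\gamma s$-close entry. Removing its entries leaves at most $q+1$ intervals of ranks, which together contain all $\ell-1>(q+1)(k-1)$ boundaries. So one interval contains $k$ boundaries. It then contains at least $\gamma s$ ranks of each tag in some set $Y$ of $k+1$ tags.

Let $r_0$ be a $1$-close rank in this interval. Every list omits a label of $Y$, so
$$\sum_{y\in Y}e(\vec r,r_0,y)\ge\Pr[G\text{ holds and the volunteers are }\vec r\,].$$
For each $r$ in the interval, $e(\vec r,r,y)$ is at least $e(\vec r,r_0,y)$ minus the contribution of $(\vec r,y)$ to $V$.

Sum over $\gamma s$ ranks of each tag in $Y$, and then over $\vec r$. With Lemma 5, the expected loss in the real process is at least
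$$\frac1s\sum_{\vec r,r}e(\vec r,r,\lambda_r)-\rho\ \ge\ \gamma(\Pr[G]-V)-\rho\ \ge\ \gamma(1-21\ell^2\theta)-\frac\gamma5\ =\ \frac{3\gamma}{10}.$$
A $(c,c)$-accurate learner has expected loss at most $2c=\gamma/25$, a contradiction. So $\log^\star d<Cs=O(m)$. ∎

### 6.1 Proof of Lemma 9

Let $s_j=s/M^{j+1}$, so that $s_0\le s/\ell$ and $s_q=\gamma s$. If some volunteer is $\gamma s$-close, then there is a first $j\ge1$ such that volunteer $j$ is $s_j$-close. For this $j$, no earlier volunteer is $s_{j-1}$-close.

Whenever no earlier volunteer is $s_{j-1}$-close, every $s_j$-close rank lies in a cell of size at least $s_{j-1}$. There are at most $2\ell s_j$ such ranks. After shuffling, volunteer $j$ has one of them with probability at most $2\ell/M$.

Summing over $j$ and adding the shuffling errors, some volunteer is $\gamma s$-close with probability at most $2\theta$. A halt has probability at most $\rho\le\theta$. A $1$-close rank is sampled with probability at most $2\ell m/s\le\theta$. ∎

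### 6.2 Proof of Lemma 10

By Lemma 6(a), the pairs $r,r+1$ that are not boundaries contribute at most $s\ell\Gamma\eta=\theta$ in total.

Fix a boundary $r,r+1$ and a label $y$. Let $\varpi$ transpose $r$ and $r+1$, let $\lambda'=\varpi\lambda$, and define $e'$ from $\lambda'$ as $e$ was defined from $\lambda$. The tags $\lambda'$ need not be realizable, but Section 4 does not require this. All sums below are over lists $\vec r$ that avoid $r$ and $r+1$. By Lemma 6(b),
$$\sum_{\vec r}|e(\vec r,r,y)-e'(\vec r,r+1,y)|\le\theta.\tag{4}$$

Couple the ideal processes for $\lambda$ and $\lambda'$ by using the same sampled ranks and the same coins for the learner. In each round, use a common uniformly random ordering of $[s]$, and let the first eligible rank volunteer. If neither $r$ nor $r+1$ is sampled, and neither volunteers in either process, then by induction on the rounds the processes coincide.

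Under $\lambda$, the probability that $r$ or $r+1$ is sampled or volunteers is at most $4\theta$, by Lemma 9. Under $\lambda'$, Lemma 6(b) shows that the probability that neither volunteers is at least
$$\sum_{\vec r}\ \sum_{B:\text{ row }r\ne0}W_{p,\lambda'}(\vec r,\varpi B)\ \ge\ \sum_{\vec r}\ \sum_{B:\text{ row }r\ne0}W_{p,\lambda}(\vec r,B)-\theta\ \ge\ \Pr[G]-\theta\ \ge\ 1-5\theta.$$
So the processes differ with probability at most $9\theta$. The final table is determined by the hypothesis and the sampled ranks, regardless of the tags. Hence
$$\sum_{\vec r}|e'(\vec r,r+1,y)-e(\vec r,r+1,y)|\le18\theta.$$

Together with (4), each boundary and label contribute at most $19\theta$. Thus $V\le\theta+19\ell^2\theta\le20\ell^2\theta$. ∎

## A Additional Proofs

### A.1 Proof of Theorem 3

Items 1 and 3 use no private data. Items 2 and 4 use it only through the Laplace mechanism [DMNS06]. Adding Laplace noise of scale $2/(\epsilon m_1)$ to each entry of a normalized histogram of $m_1$ examples is $(\epsilon,0)$-DP. Each noisy entry differs from the true probability by at most $m_1^{-1/2}+2/(\epsilon m_1)$ in expectation.

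**Item 1.** Run the online learner of [MSTY23]. In each round, publish the set of examples that its current hypothesis misses, and feed it the volunteer. The answer $\bot$ certifies loss zero. Otherwise, after $\mathrm{LD}_k(\mathcal C)$ rounds the learner has exhausted its mistake bound, so its hypothesis misses no example of the target.

**Item 2.** Let $\mathcal A_0$ be a $k$-list learner that has expected loss at most $\frac1{8(k+1)}$ from $m_0$ examples. Put $K=\lceil2\log_2\frac1{\alpha\beta}\rceil$ and $T=(k+1)K$. We construct hypotheses $h_1,\ldots,h_T$.

Let $\nu_j(z)$ be the number of $h_1,\ldots,h_j$ that miss $z$, capped at $K$. Set
$$\Phi_j=\mathbb E_{\mathcal D}\,2^{\nu_j}\ge1,\qquad\mathcal D_j=2^{\nu_j}\mathcal D/\Phi_j.$$
Then $\mathcal D_j$ is realizable. It is the mixture of the distributions $\mathcal D(\cdot\mid\nu_j=i)$ with weights $w_i\propto2^i\,\mathcal D(\nu_j=i)$.

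In round $j+1$, estimate the histogram of $\nu_j$ from a fresh block of $m_1$ private examples. Replace negative entries by zero and compute the corresponding weights $\hat w$, choosing them arbitrarily if all entries vanish. Then
$$\mathbb E\|\hat w-w\|_1\le2^{K+2}\Big(m_1^{-1/2}+\frac2{\epsilon m_1}\Big)\le\frac1{8(k+1)m_0}$$
for some $m_1=\mathrm{poly}(k,m_0,1/\alpha,1/\beta,1/\epsilon)$.

Draw $m_0$ independent indices $i$ from $\hat w$, and publish the criteria $\{\nu_j=i\}$. Let $h_{j+1}$ be the output of $\mathcal A_0$ on the volunteers, or an arbitrary hypothesis if some answer is $\bot$. Given the past, the volunteers are within total variation distance $\frac1{8(k+1)}$ of $\mathcal D_j^{m_0}$. So $h_{j+1}$ has expected $\mathcal D_j$-loss at most $\frac1{4(k+1)}$. Since $\Phi_{j+1}\le\Phi_j\,(1+\mathrm{loss}_{\mathcal D_j}(h_{j+1}))$, we get
$$\mathbb E\,\Phi_T\le e^{K/4}\le2^{K/2}.$$

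Output $h(x)=\{y:\nu_T(x,y)<K\}$. Each such label lies in more than $kK$ of the lists $h_j(x)$, whose total size is at most $k(k+1)K$. Hence $|h(x)|\le k$. The expected loss is at most $2^{-K}\,\mathbb E\,\Phi_T\le\alpha\beta$, and Markov's inequality gives accuracy.

Each private example enters a single histogram, so the learner is $(\epsilon,0)$-private. It uses $m_0T$ volunteers.

**Item 3.** Start with the all-zero concept, and use the error set of the current concept as every criterion. If $(x,y)$ is the deepest volunteer so far, move to the concept $c_{xy00\cdots}$. Its errors are exactly the prefixes of the target word that are longer than $x$ and have a nonzero label.

Thus each round keeps only the part of the error set that is strictly deeper than all of that round's volunteers. Conditionally on the past, the loss is multiplied by a factor stochastically at most the minimum of $n$ uniform variables.

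For $n=1$, the final loss is below $\alpha$ with probability at least $\psi_q(\alpha)$. In general its expectation is at most $(n+1)^{-t}$, and Markov's inequality applies.

**Item 4.** Privately estimate the mass of every label, so that with probability $1-\beta$ all errors are below $\alpha/(2\ell)$. Keep the labels $y_0<\cdots<y_j$ whose estimates are at least $\alpha/(2\ell)$. They have positive mass, and the other labels have total mass below $\alpha$.

For each $i\ge1$ with $i(k-1)<j$, recruit a volunteer with label $y_{i(k-1)}$. This takes at most $\lfloor(\ell-2)/(k-1)\rfloor$ volunteers. If exactly $i$ of them lie at or to the left of $x$, predict
$$\{y_{i(k-1)},\ldots,y_{\min\{j,\,(i+1)(k-1)\}}\}.$$
By monotonicity, no example of the target with a kept label is missed. ∎

### A.2 Proofs of Corollaries A and B

**Corollary A.** Item 1 and the upper bound in item 2 follow from Theorem 3(1) and (2).

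Suppose that $\mathrm{LD}_k(\mathcal C)=\infty$ and that $Q=Q(\alpha,\beta)$ is finite. Since $m\delta(m)\to0$, Theorem 1 forces
$$\psi_Q(5(k+1)\alpha)\ge1-\beta.$$
For $\mathcal B_k$, Theorem 3(3) shows that $\psi_q(\alpha)\ge1-\beta$ is sufficient. Both conditions concern the $(1-\beta)$-quantile of a Poisson variable of mean $\ln(1/\alpha)-O(1)$. The central limit theorem gives the expansion in item 2.

For item 3, suppose that $Q(\alpha,\beta)<\infty$ for arbitrarily small $\alpha$. Fix such an $\alpha$, a corresponding learner with $m$ private examples and $q$ volunteers, and any $\beta'>0$. Choose $u$ with $\beta^u\le\beta'$.

Given $N$ independent examples, simulate the learner $u$ times on their empirical distribution, and return the output with the least empirical loss. This loss is below $\alpha$ with probability at least $1-\beta'$.

We finish with the sample compression argument [LW86]. Condition on the learner's coins, which are independent of the data. There are at most $u(N+1)^{m+q}$ possible outputs, each determined by at most $m+q$ of the examples. Apply Hoeffding's inequality to the remaining examples and take a union bound. For large $N$, the returned hypothesis has loss below $2\alpha$ with probability at least $1-2\beta'$. Hence $\mathcal C$ is PAC $k$-list learnable. ∎

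**Corollary B.** The upper bound is Theorem 3(4). If $q<\lfloor(\ell-2)/(k-1)\rfloor$, then $(q+1)(k-1)<\ell-1$. Since $\mathrm{MD}_{\ell-1}(\mathrm{Mon}_\ell)=\infty$ and $\delta(m)\le c/m$ for large $m$, Theorem 2 gives $Q(c,c)>q$. ∎
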